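# The Optimal Communication Overhead of Byzantine-Resilient Gradient Coding for Large Symbols and for Committed Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact gradient coding with $s$ malicious workers and a fractional repetition assignment of replication $s+u$, where $1\le u\le s$. The main node may recompute $k=\lfloor s/u\rfloor$ partial gradients, which is the least possible. With $N$ samples per worker and symbols of $b$ bits, the known lower and upper bounds on the interactive uplink communication are about $(k/b)\log N$ and $2(s+1-u)\log N$ symbols. We show that both are off by factors that grow with $b$. For fixed $s$, as $b$ and $\log N/\log b$ tend to infinity, the optimum over deterministic schemes is $\left(\frac{k+1}{2}+o(1)\right)\log N/\log b$ symbols. When communication is counted in bits, we raise the converse from $k\log N-O(1)$ to $(k+1)\log N-O(1)$ for every alphabet. A randomized scheme that never errs attains this leading term in expectation, provided that the malicious workers fix their claimed gradients in advance.

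## I. Introduction

A main node wants the sum of many partial gradients and delegates their computation to workers, up to $s$ of which may lie. Gradient coding [3] tolerates $s$ missing responses by assigning every sample to $s+1$ workers. DRACO [4] tolerates $s$ false responses with replication $2s+1$. Hofmeister, Maßny, Yaakobi and Bitar [1] showed that replication $s+u$ suffices for any $u\ge1$, if the main node questions the workers and computes $k=\lfloor s/u\rfloor$ partial gradients itself. They also proved that fewer local computations do not suffice under fractional repetition.

The cost of the questioning remained open. Let each worker hold $N$ samples, and let a symbol consist of $b$ bits. The scheme of [1] uses about $2(s+1-u)\log N$ symbols, while the converse of [1] is $\frac1b\log\binom Nk$ symbols. The journal version [2] counts bits. It keeps the converse $\log\binom Nk$ and improves the scheme to about $(s+1-u)(\lceil b\rceil+1)\log N$ bits. Subsequent works [5]–[7] treat general data assignments. The most recent of them [7] lists lower bounds on the communication overhead as an open problem.

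In this work, we determine the overhead under fractional repetition, including the leading constant, in two settings with fixed $s$. The first is the model of [1], with deterministic schemes and a cost measured in symbols. For large $b$ and large $\log N/\log b$, the answer is asymptotically $\frac{k+1}2\log N/\log b$. The second measures the expected number of bits, for randomized schemes and for attacks fixed in advance, such as the attack of [1], [2]. There the answer is asymptotically $(k+1)\log N$ for every alphabet.

Our proofs build on several known ideas. Protocols that locate a disagreement correspond to Boolean formulas [8], and we apply the formula bound of Harsha, Molli and Shankar [9]. The main new step is a reduction that charges all $k+1$ parties within one execution. This includes the honest party, although the liars could be made to refute each other. Our converse in bits extends the information-theoretic form of Khrapchenko's argument [8], [10], [11] to several parties. Multiway search among competing servers appears in refereed delegation [12], and selecting and subdividing a segment in one message is used in Arbitrum [13]. Representatives and votes are taken from [1]. The randomized scheme uses min-wise sampling [14] and is related to two-party protocols for finding a differing coordinate [15].

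## II. Problem Setting

We write $[a]=\{1,\dots,a\}$, and $|z|$ for the Hamming weight of a binary string $z$. Logarithms are to base 2 unless indicated. For $\theta\in\mathbb R/\mathbb Z$, the distance of $\theta$ from $0$ is $\|\theta\|$.

The partial gradients $\mathbf g_1,\dots,\mathbf g_p$ are arbitrary elements of $\mathcal A^d$. Here $\mathcal A$ is a finite abelian group, and $b=\log|\mathcal A|\ge 1$. For a set $\mathcal S$ of samples, let $\mathbf g(\mathcal S)=\sum_{i\in\mathcal S}\mathbf g_i$. The main node must output $\mathbf g([p])$.

The workers form $m$ groups of size $s+u$, where $1\le u\le s$. The samples are divided evenly among the groups, and every worker holds all samples of its group. Throughout,
$$N=p/m,\qquad k=\lfloor s/u\rfloor .$$
At most $s$ workers in total are malicious, and their messages are arbitrary.

## III. Interactive Gradient Coding

### A. How Many Messages Does a Liar Cost?

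**Example 1.** Two workers disagree on a sum of 64 numbers. A message has room for an index and four sums. The first worker sends the sums of the four quarters. The second names a quarter that it disputes and sends the sums of the four parts of that quarter. The first names one of these parts and sends its four entries. The second names an entry, which the main node computes. The dispute has taken four messages.

With three workers, two such matches in sequence take eight messages. Now suppose that a message has twice the room. If the workers speak in cyclic order, every message can advance both disputes of its sender. All three pairwise disputes then end after six messages.

In the example, the cost is half a match per party instead of one match per liar. We will show that this is optimal for large symbols.

### B. The Framework

We use the $s$-BGC (Byzantine-resilient gradient coding) schemes of [1]. Every worker first sends an *initial response*, which should be the sum of its partial gradients. The main node then proceeds adaptively. It may ask a worker for any function of that worker's partial gradients, with an output length fixed by the request. It may also compute up to $c$ partial gradients locally. Its output must be correct whenever at most $s$ workers are malicious.

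A *randomized* scheme is a probability distribution over such deterministic schemes. Thus it never errs and never exceeds $c$ local computations.

In a *committed attack*, every malicious worker fixes claimed values for its partial gradients and computes all its responses from them. The true and claimed values may be random, but they are independent of the scheme's randomness. The symmetrization attack of [1], [2] is of this kind.

### C. Figures of Merit

As in [1], [2], the overhead consists of what the workers send after their initial responses. The requests of the main node are not counted.

**Definition 1.** When responses are strings over $\mathcal A$, let $\kappa^*(c)$ be the least worst-case number of symbols used by a deterministic scheme with at most $c$ local computations. When responses are strings of bits, let $\beta^*(c)$ be the infimum, over randomized schemes with at most $c$ local computations, of the largest expected number of bits under a committed attack.

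## IV. Bounds and Code Constructions

The four theorems of this section combine as follows.

**Corollary 1.** Fix $s$, $u$ and $c\ge k$. The following hold uniformly in $m$, $d$ and the group structure of $\mathcal A$.

1. If $b\to\infty$ and $\log N/\log b\to\infty$, then
$$\kappa^*(c)=\left(\frac{k+1}{2}+o(1)\right)\frac{\log N}{\log\log|\mathcal A|}.$$
2. For every alphabet, as $N\to\infty$,
$$\beta^*(c)=(k+1)\log N+O\big((\log\log N)^2\big).$$

*Proof.* For the first part, use Theorem 2, and Theorem 3 with $K=\lfloor b/(2k\log b)\rfloor$. For large $b$, this $K$ meets the condition of Theorem 3, and $\log K=(1-o(1))\log b$. For the second part, use Theorems 1 and 4. ∎

### A. Attack Setup for the Bounds

Fix a nonzero $\mathbf a\in\mathcal A^d$. In all groups but the first, let the partial gradients be zero and the workers honest. Messages and local computations in these groups are constant, so we ignore them.

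In the first group, a string $z\in\{0,1\}^N$ stands for the partial gradients $\mathbf g_i=z_i\mathbf a$, whose sum is $|z|\mathbf a$. Divide this group into *teams* $1,\dots,k$ of $u$ workers each, and a team $0$ that holds the remaining workers. Team $0$ also has at least $u$ members. Hence the scheme must be correct in every execution in which at least one team is truthful.

### B. Fundamental Limits

**Theorem 1 (Lower bound in bits).** Let $N\ge k$ and $c\ge 1$. There is a committed attack under which every $s$-BGC scheme with at most $c$ local computations, deterministic or randomized, has an expected overhead of at least
$$(k+1)\left(\log\frac Nc-\frac ck-2\right)\quad\text{bits}.$$

*Proof.* By averaging, it suffices to treat deterministic schemes. Fix $k$ disjoint blocks of $M=\lfloor N/k\rfloor$ samples. Independently draw a uniform $z\in\{0,1\}^N$ and, for each $j\in[k]$, a uniform index $i_j$ in block $j$. Put $y_0=z$, and let $y_j$ be $z$ with bit $i_j$ flipped. The truth is $z$, and team $j$ answers according to $y_j$. Each single $y_j$ is independent of $\mathbf i=(i_1,\dots,i_k)$.

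Let $V$ be everything that the main node sees. It must compute each sample $i_j$ locally. Otherwise, the same view would arise with truth $y_j$ and team $j$ honest, and the correct output would differ by $\pm\mathbf a$. Given $V$, the number of possible values of $\mathbf i$ is therefore at most a product of $k$ numbers whose sum is at most $c$. This product is at most $(c/k)^k$. For every $j\in\{0,\dots,k\}$ we obtain
$$\mathrm H(V\mid y_j)\ \ge\ \mathrm I(\mathbf i;V\mid y_j)\ \ge\ k\log\frac{Mk}{c}.$$

Let team $j$ send $T_j$ bits, and put $T=\sum_jT_j$. Given $y_j$, the bits $z_{i_1},\dots,z_{i_k}$ determine all initial responses. Append to them, in chronological order, the bits sent by the other teams and one bit for each local computation. Given $y_j$, this is a prefix-free description of $V$. Hence
$$\mathrm H(V\mid y_j)\le k+c+\mathbb E[T-T_j].$$
Summing over the $k+1$ teams gives
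$$k\,\mathbb E[T]\ge(k+1)\left(k\log\frac{Mk}c-k-c\right).$$
The claim follows from $Mk\ge N/2$. ∎

Dividing this bound by $b$ gives a bound in symbols. The next theorem replaces that divisor by roughly $2\log b$.

**Theorem 2 (Lower bound in symbols).** There is an absolute constant $C\ge1$ such that, for $N\ge32$ and $c\ge1$, every deterministic $s$-BGC scheme with at most $c$ local computations has a worst-case overhead of
$$\kappa\ \ge\ \frac{k+1}{2}\cdot\frac{\log N-\log\big(12\log(N+1)\big)}{\log\big(C(kb+c)\big)}-k-2\quad\text{symbols}.$$

*Proof.* See Appendix A. ∎

The idea is as follows. Consider the statement that a given liar can avoid refutation for $t$ of its own messages, whatever the others send. It is a formula in $z$ with about $2t$ alternations, and it is true whenever the liar's claimed sum is correct. A shallow formula cannot separate those inputs from the inputs with a neighboring sum. This accounts for $kt$ symbols. To charge the honest team as well, we let the liars cooperate. The liar that can hold out the longest then loses only one step between two honest messages.

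### C. A Deterministic Construction

**Theorem 3.** Let $K\ge2$ be an integer with $k(K+2)\log(18K)\le b$, and let
$$R=\left\lceil\frac{\lceil\log_KN\rceil+1}2\right\rceil .$$
The scheme below is a deterministic $s$-BGC scheme with at most $k$ local computations and an overhead of at most $(k+1)R+8s^2\sqrt R$ symbols. For $u=1$, the overhead can be reduced to $(s+1)R$.

*Proof.* See Appendix B. ∎

**Reduction to one group.** Let $f_\gamma$ be the number of workers of group $\gamma$ outside a largest set with equal initial responses. Group $\gamma$ has at least $f_\gamma$ malicious workers. Its true sum is therefore sent by at least $u+\sum_{\gamma'\ne\gamma}f_{\gamma'}$ of its workers. Call a value with this much support *plausible*.

If group $\gamma$ has two plausible values, then $f_\gamma\ge u+\sum_{\gamma'\neq\gamma}f_{\gamma'}$. At most one group satisfies this inequality. All other groups are decoded at once, so we consider a single group with at least two plausible values.

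**Matches.** One exact partial sum may already fill a symbol. The workers therefore send rounded values of a character, and they amplify the disagreement at each step.

A *position* consists of a homomorphism $\chi:\mathcal A^d\to\mathbb R/\mathbb Z$, disjoint and possibly empty sets of samples $\mathcal S_1,\dots,\mathcal S_K$, and values $\alpha_1,\dots,\alpha_K\in\mathbb R/\mathbb Z$. The two sides of a match make incompatible assertions:

- The *defender* asserts that $\|\chi(\mathbf g(\mathcal S_\ell))-\alpha_\ell\|\le \frac1{36K}$ for all $\ell$.
- The *challenger* asserts that $\|\chi(\mathbf g(\mathcal S_\ell))-\alpha_\ell\|\ge\frac1{4K}$ for some $\ell$.

The challenger *moves* by sending $\ell\in[K]$, $\mu\in[2K]$, and multiples $\alpha'_1,\dots,\alpha'_K\in\mathbb R/\mathbb Z$ of $\frac1{18K}$ such that
$$\|\alpha_1'+\dots+\alpha_K'-\mu\alpha_\ell\|\ge\tfrac{11}{36}.\tag{1}$$
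Such a move always exists, and the main node replaces an invalid message by a valid one. The new position consists of $\mu\chi$, a fixed partition of $\mathcal S_\ell$ into $K$ nearly equal parts, and the values $\alpha'_1,\dots,\alpha'_K$. The two sides then exchange roles.

Suppose that the first defender and challenger claim the sums $\sigma\ne\sigma'$, respectively. Characters separate the elements of a finite abelian group, and every nonzero element of $\mathbb R/\mathbb Z$ has a multiple of norm at least $1/3$. So there is a $\chi$ with $\|\chi(\sigma'-\sigma)\|\ge1/3$. The match starts with this $\chi$, with $\mathcal S_1$ equal to all $N$ samples, and with $\alpha_1=\chi(\sigma)$. The other sets are empty and have value $0$.

**The tournament.** Partition the group into teams by initial response, and discard teams with fewer than $u$ members. Order the teams and choose a representative of each. Every two teams with different claimed sums play a match, with the earlier team as the first challenger.

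In a *sweep*, the representatives speak in order. Each sends one symbol that encodes its moves in all its matches. A *block* consists of $B=\lceil\sqrt R\rceil$ sweeps and a vote. In the vote, every team member other than the representative reports whether all current assertions of its team are true.

If nobody votes no, the block is accepted. Otherwise, all positions are restored to the start of the block. Each team that contains no-voters is split into these voters and the rest. Both parts inherit the team's claimed sum and positions, and they take consecutive places in the order. Parts with fewer than $u$ members are discarded.

After $\lceil R/B\rceil$ accepted blocks, each position involves at most one sample. While two teams with different claimed sums remain, the main node computes the sample in their position, if there is one, and discards a team whose assertion is false. It then adopts the remaining claimed sum.

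### D. A Randomized Construction

**Theorem 4.** For every alphabet, there is a randomized $s$-BGC scheme with at most $k$ local computations whose expected overhead under every committed attack is at most
$$(k+1)\log N+O\big((\log\log N)^2\big)\quad\text{bits}.$$
Under an arbitrary attack, it is still correct and uses $O(\log N)$ bits. The implied constants depend only on $s$.

*Proof.* See Appendix C. ∎

The scheme runs the binary searches of all pairs together. In each step, a representative sends only the XOR of the bits needed by the different searches. A random ordering of the data makes the resulting linear system triangular with high probability.

### E. Discussion

In the regime of Corollary 1(1), the optimum exceeds the converse of [1] by a factor of order $b/\log b$. The scheme of [1] exceeds the optimum by a factor of order $\log b$. For $|\mathcal A|=2$ and $u=s$, in contrast, Theorem 1 shows that the scheme of [1] is optimal up to $O(s)$ bits. In both parts of Corollary 1, a fixed number of additional local computations leaves the leading term unchanged.

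Theorem 4 also limits a proof method. The converse of [1], [2] bounds an entropy, and thus the average overhead, under a committed attack. No such argument can give a leading term above $(k+1)\log N$ bits.

The results have three limitations.

- Theorem 3 needs long symbols, since $K=2$ already requires $b>20k$. The proofs do not use that messages and gradients share an alphabet. They apply equally when $b$ is the length of a packet and the overhead is the number of packets.
- Our schemes need longer requests than that of [1], and requests are not counted.
- We do not determine the worst-case constant for deterministic schemes when the cost is in bits. For $u=1$ and $|\mathcal A|=2$, it lies between $s+1$ and $2s$.

## V. Conclusion

For fractional repetition and fixed $s$, we found the leading term of the uplink overhead in two settings. Deterministic schemes with large symbols need $\frac{k+1}2\log N/\log b$ symbols. Randomized schemes facing committed attacks need $(k+1)\log N$ bits in expectation. In both cases, the cost is proportional to the number $k+1$ of teams that could be honest. The deterministic constant in bits and the extension to other data assignments remain open.

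## Appendix

### A. Proof of Theorem 2

A *formula* is a tree of AND and OR gates of unbounded fan-in, with literals at the leaves. Literals and constants have depth $0$. A $\delta$-random restriction leaves each variable free with probability $\delta$ and otherwise sets it to a uniform bit, independently for all variables.

**Fact ([9, Theorem 1.1]).** There is an absolute constant $C_0\ge1$ with the following property. Let $F$ have depth at most $D+1$, where $D\ge1$, and at most $S$ occurrences of literals. Put $\lambda=\big(C_0(1+\frac{\log S}{D})\big)^D$. For every positive integer $q$, the probability that $F$ has decision-tree depth at least $q$ after a $\delta$-random restriction is at most $(\delta\lambda)^q$.

In [9], size counts the bottom gates, whose number is at most the number of literals. Put $\nu=\lfloor N/2\rfloor$.

**Lemma 1.** Let $N\ge 32$. If such a formula is $0$ on all inputs of weight $\nu$ and $1$ on all inputs of weight $\nu+1$, then $\lambda\ge N/(12\log(N+1))$.

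*Proof.* Choose $\ell\equiv N \pmod 2$ with $4\log(N+1)\le\ell<4\log(N+1)+2$. Then $\ell\le N$. Take $\delta=\ell/N$.

Consider the event that exactly $\ell$ variables stay free and exactly half of the others are set to $1$. These counts equal their expectations. They therefore form the most likely of the at most $(N+1)^2$ types, and the event has probability at least $(N+1)^{-2}$.

On this event, the restricted function separates the weights $\lfloor\ell/2\rfloor$ and $\lfloor\ell/2\rfloor+1$. On an input of the former weight, a decision tree must read all $\lceil\ell/2\rceil$ zeros. Hence
$$(\delta\lambda)^{\lceil\ell/2\rceil}\ge(N+1)^{-2}\ge2^{-\lceil\ell/2\rceil}.$$
This gives $\lambda\ge N/(2\ell)\ge N/(12\log(N+1))$. ∎

Fix a deterministic scheme with overhead $\kappa$, and put $t=\lfloor(\kappa+1)/(k+1)\rfloor+1$. Then
$$(k+1)t-k-2\ \le\ \kappa\ <\ (k+1)t-1.\tag{2}$$
We construct a formula of depth $2t+1$ to which Lemma 1 applies.

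**The protocol tree.** Use the setup of Section IV-A. Let team $0$ give the initial response $\nu\mathbf a$, and let all other teams give $(\nu+1)\mathbf a$. Order the symbols within each round.

The rest of the protocol is a tree. A *symbol node* belongs to the sender's team and has $|\mathcal A|$ children. A *query node* is a local computation, which reads one $z_i$ and has two children. A leaf *accepts* if its output is $(\nu+1)\mathbf a$. Wherever a path would exceed $\kappa$ symbols or $c$ queries, cut it with a rejecting leaf. This affects no execution with a truthful team. The tree has at most $2^{\kappa b+c}$ leaves.

For a descendant $w$ of $v$, let $\Gamma_{v,w}(z)$ state that the query answers on the path from $v$ to $w$ agree with $z$. It is an AND of at most $c$ literals.

**Credits and runs.** From the root downward, we assign to each node $v$ a *credit* $h_j(v)$ for every $j\in[k]$, and we mark certain stretches as *runs*. All credits equal $t$ at the root.

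A run of team $j$ *starts* at a symbol node $v$ of team $j$ if

- $v$ is not interior to any run,
- $h_j(v)\ge1$, and
- $h_j(v)>h_i(v)$ for all $i\in[k]\setminus\{j\}$.

The *ends* of the run are the first descendants of $v$, on each path, that are leaves or symbol nodes of team $0$. The nodes strictly between $v$ and an end are *interior* to the run.

When a path leaves a symbol node of team $j\in[k]$ that is not interior to a run of team $j$, the credit $h_j$ becomes $\max\{h_j-1,0\}$. Credits change in no other way. Thus a whole run costs its own team one credit.

**Lemma 2.** No leaf has all credits equal to zero.

*Proof.* On the path to such a leaf, each of the teams $1,\dots,k$ sends at least $t$ symbols. The quantity $\max_jh_j$ falls by one at the start of each run. It is constant in the interior of a run, because the running team still attains the maximum and keeps its credit. At any other node, a team that loses a credit is not the unique maximizer.

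So the path contains $t$ runs. All but possibly the last end at symbol nodes of team $0$, and these nodes are distinct. The path therefore has at least $kt+t-1$ symbols, contradicting (2). ∎

**The predicates.** For $j\in[k]$ and every node $v$ that is not interior to a run of team $j$, we define a Boolean function $P_{v,j}(z)$, from the leaves upward. If $h_j(v)=0$, then $P_{v,j}=1$. Otherwise:

1. At a leaf, $P_{v,j}=1$ if the leaf accepts, and $P_{v,j}=0$ if it does not.
2. At a query node, $P_{v,j}(z)=P_{w,j}(z)$ for the child $w$ selected by $z$.
3. At a symbol node of another team, $P_{v,j}$ is the AND of $P_{w,j}$ over the children $w$.
4. At a symbol node of team $j$ that does not start a run, $P_{v,j}$ is the OR of $P_{w,j}$ over the children $w$.
5. At the start of a run of team $j$,
$$P_{v,j}=\bigvee_{i\in[k]\setminus\{j\}}\neg P_{v,i}\ \vee\bigvee_{\text{ends }w}\Big(\Gamma_{v,w}\wedge\bigwedge_{i\in[k]}P_{w,i}\Big).\tag{3}$$

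The functions $P_{v,i}$ in (3) are constant or given by rule 3, so the definition is not circular. Since credits never increase, the rules have the following consequence.

$(*)$ Suppose that $P_{v,i}(z)=1$, and that $v$ is neither a leaf nor the start of a run of team $i$. If $v$ belongs to team $i$, then $P_{w,i}(z)=1$ for some child $w$. If $v$ belongs to another team, this holds for every child. If $v$ is a query node, it holds for the child selected by $z$.

Let $F=\bigwedge_{j\in[k]}P_{\mathrm{root},j}$.

**Lemma 3.** If $|z|=\nu+1$, then $F(z)=1$.

*Proof.* Fix $j$. Call a node *faithful* if, on the path to it, all query answers and all symbols of team $j$ are truthful for $z$. We show by upward induction that $P_{v,j}(z)=1$ at every faithful node at which it is defined.

We may assume $h_j(v)\ge1$. A faithful leaf accepts, because the scheme is correct when team $j$ is honest. Under rules 2 and 4, the truthful child is faithful. Under rule 3, all children are faithful.

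Under rule 5, we are done if $P_{v,i}(z)=0$ for some $i\ne j$. Otherwise, walk from $v$ to an end of the run. Answer queries and the nodes of team $j$ truthfully. At a node of another team $i$, choose a child that keeps $P_{\cdot,i}(z)=1$. No other run starts during this walk. By $(*)$, the walk is possible and keeps the predicates of all $i\neq j$ true.

The end $w$ that we reach satisfies $\Gamma_{v,w}(z)=1$. It is faithful, so $P_{w,j}(z)=1$ by induction. Hence (3) is true. ∎

**Lemma 4.** If $|z|=\nu$, then $F(z)=0$.

*Proof.* Suppose that $F(z)=1$. We walk down from the root, stopping only at nodes that are not interior to a run, and keep all $k$ predicates true.

At a query node or a node of team $0$, take the truthful child. At a node of team $j\ge1$ that does not start a run, take a child that keeps $P_{\cdot,j}(z)=1$. In these cases, $(*)$ preserves all predicates. At the start of a run, every $\neg P_{v,i}(z)$ in (3) is false. So (3) provides an end $w$ whose path is consistent with $z$ and at which all predicates are true. We jump to $w$. The jump skips no node of team $0$.

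The resulting path is an execution with truth $z$ in which team $0$ is honest. Its output is $\nu\mathbf a\ne(\nu+1)\mathbf a$, so its leaf does not accept. All predicates are true at this leaf, so all its credits are zero. This contradicts Lemma 2. ∎

**Lemma 5.** Let $\Lambda(v)$ be the number of leaves in the subtree of $v$. If $P_{v,j}$ is defined and $h_j(v)\le h$, then $P_{v,j}$ is an AND of formulas of depth at most $2h$, with at most $2c(2k)^h\Lambda(v)$ literals in total.

*Proof.* We use induction on $h$. For credit zero, take the empty AND. Otherwise, unrolling rules 2 and 3 gives
$$P_{v,j}=\bigwedge_{v'}\big(\neg\Gamma_{v,v'}\vee P_{v',j}\big),$$
where $v'$ ranges over the first nodes at or below $v$ that are leaves or symbol nodes of team $j$.

Each $P_{v',j}$ is a constant, or an OR given by rule 4 or 5. Every predicate that occurs in this OR has credit at most $h-1$. For rule 5, this holds because team $j$ has strictly the largest credit at $v'$ and then loses one credit.

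By induction, each disjunct has depth at most $2h-1$. Here we merge adjacent AND gates and push negations to the literals. The function $\neg\Gamma_{v,v'}$ is an OR of literals and merges into the same OR. So each bracket has depth at most $2h$.

Put $S_0=2c(2k)^{h-1}$, which is at least $2c$. The subtrees of the ends of a run are disjoint. Under rule 5, the bracket for $v'$ therefore has at most
$$c+(k-1)S_0\Lambda(v')+\sum_{\text{ends }w}\big(c+kS_0\Lambda(w)\big)\le2kS_0\Lambda(v')$$
literals. The same bound holds under rules 1 and 4. Finally, $\sum_{v'}\Lambda(v')=\Lambda(v)$. ∎

By Lemma 5, $F$ has depth at most $2t+1$ and at most $S=c(2k)^{t+1}2^{\kappa b+c}$ literals. From $\kappa\le2kt$ and $\log(2k)\le k$ we get $\log S\le2ktb+2kt+2c$. Hence
$$1+\frac{\log S}{2t}\le3(kb+c).$$
Lemmas 1, 3 and 4, with $D=2t$, now give
$$\big(3C_0(kb+c)\big)^{2t}\ge\frac N{12\log(N+1)}.$$
Taking logarithms and using the left inequality of (2) proves the theorem with $C=3C_0$. ∎

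### B. Proof of Theorem 3

**Lemma 6.** If the challenger's assertion is true, it has a valid move after which its new assertion is true. If the defender's assertion is true, its new assertion is true after every valid move.

*Proof.* For the first claim, choose $\ell$ such that $\theta=\chi(\mathbf g(\mathcal S_\ell))-\alpha_\ell$ has $\|\theta\|\ge\frac1{4K}$. Put $\mu=\lceil1/(3\|\theta\|)\rceil$, so that $\mu\le2K$. Then $\mu\|\theta\|\in[\frac13,\frac23]$, and hence $\|\mu\theta\|\ge\frac13$. Round the value of $\mu\chi$ on the sum of each part of $\mathcal S_\ell$ to the nearest multiple of $\frac1{18K}$. Each rounding error is at most $\frac1{36K}$, so the new assertion is true. The errors add up to at most $\frac1{36}$, so (1) holds.

For the second claim, the defender's assertion gives $\|\mu\chi(\mathbf g(\mathcal S_\ell))-\mu\alpha_\ell\|\le\frac2{36}$. Together with (1), this yields
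$$\|\mu\chi(\mathbf g(\mathcal S_\ell))-(\alpha'_1+\dots+\alpha'_K)\|\ge\tfrac14 .$$
By the triangle inequality, one of the $K$ parts has an error of at least $\frac1{4K}$. ∎

Honest representatives play the moves of Lemma 6.

**The sweeps are well defined.** There are never more than $\lfloor(s+u)/u\rfloor=k+1$ teams, so a team plays at most $k$ matches. A move has at most $(18K)^{K+2}$ possible values, so $k$ moves fit into one symbol. In each match, the earlier team moves first and the later team moves second. A sweep thus makes two moves and restores the roles.

After $\lceil\log_KN\rceil$ moves, every set in a position has at most one element. After one more move, the whole position involves at most one sample. Hence $R$ accepted sweeps suffice.

**Correctness.** We claim that, between blocks, all honest workers of the group lie in one team and all assertions of that team are true. This holds initially by the choice of the starting positions.

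Suppose that this team's representative is honest. Then its assertions stay true by Lemma 6. Its honest voters vote yes and remain with the representative in any split.

Suppose instead that the representative is malicious. Then all honest workers vote, and they vote alike. The block is accepted only if the assertions are true. If it is rejected, the earlier true assertions are restored.

In both cases, the team of the honest workers has at least $u$ members and is kept. It also survives the final eliminations, so the adopted sum is correct. Each local computation discards a team, so there are at most $k$ of them.

**Overhead.** Every rejected block strictly refines the partition of the group into teams, counting discarded teams. This partition starts with at least two parts. It never has more than $s+1$ parts, because the honest workers stay together. So at most $s-1$ blocks are rejected.

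A block costs at most $(k+1)B+2s$ symbols. Using $k+1\le2s$ and $B=\lceil\sqrt R\rceil$, we get
$$\kappa\le\Big(\frac RB+s\Big)\big((k+1)B+2s\big)\le(k+1)R+8s^2\sqrt R.$$
For $u=1$, make every worker its own team and run $R$ sweeps without votes. ∎

### C. Proof of Theorem 4

Reduce to one group as in Section IV-C. As a *fallback*, we use the scheme of Theorem 3 with $K=2$, sending moves and votes as bits. It needs no condition on $b$ and costs $O(\log N)$ bits.

We may assume that $N$ is large. Put
$$L=\log N,\qquad r=\lceil3\log L\rceil,\qquad N'=rN,\qquad h^*=\lceil\log N'\rceil+2r.$$

**Outer protocol.** For each sample, the main node draws $r$ independent uniform functions $\mathcal A^d\to\{0,1\}$. Applying them to a worker's partial gradients gives the worker a string of $N'$ bits. A *fingerprint* of a substring consists of $r$ fresh uniformly random parity checks, the same for all workers being compared. The protocol has three steps.

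1. All workers send a fingerprint of their whole string. Workers with equal initial responses and equal fingerprints form a team. Teams with fewer than $u$ members are discarded, which leaves at most $k+1$.
2. One representative per team takes part in the search described below. It proposes one coordinate for each pair of teams.
3. All team members report their bits at the proposed coordinates. The main node checks that the members of each team agree, and that every two teams differ in some reported bit. It then repeatedly takes two teams, computes the sample behind a bit on which they differ, and discards the wrong team. It adopts the initial response of the last team.

The main node switches to the fallback if the search cannot be carried out as described, if the search exceeds the cost computed below, or if the check in step 3 fails. No local computation has been used at that point.

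The honest workers lie in one team, and this team is never discarded. Hence the scheme is correct and uses at most $k$ local computations, for every attack and every outcome of the randomness.

Now fix the true and claimed gradients of a committed attack. With probability $1-O(2^{-r})$, the members of each team have equal strings and different teams have different strings. Assume this from now on.

**Random labels.** Give each of the $N'$ coordinates an independent uniform label in $[0,1)$. For a pair $e$ of representatives, define:

- $E_e$, the set of coordinates on which their strings differ;
- $\pi_e$, the coordinate of $E_e$ with the smallest label, and $\tau_e$, that label;
- $J_e^h$, the dyadic interval of length $2^{-h}$ that contains $\tau_e$;
- $h_e=\min\{h:\tau_e\ge2^{r-h}\}$.

We claim that, with probability $1-O(1/L)$, the following hold for all pairs $e$ and $f$, possibly equal.

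(a) $h_e\le h^*$.

(b) For $h\ge h_f$, no coordinate of $E_f\setminus\{\pi_e\}$ has its label in $J_e^h$.

(c) No coordinate other than $\pi_e$ has its label in $J_e^{h^*}$.

Property (a) fails with probability at most $N'2^{r-h^*}\le2^{-r}$. Except with probability $2/L$, we have $\tau_e\le1-1/L$ and $\tau_f\le L/|E_f|$, the latter by Markov's inequality.

Condition on $\pi_e$ and on a value $\tau_e\le1-1/L$. Every other label then has density at most $L$. If $\tau_f\le L/|E_f|$ and (b) fails, some coordinate of $E_f\setminus\{\pi_e\}$ has its label within distance
$$2^{-h_f}\le2^{-r}\tau_f\le2^{-r}L/|E_f|$$
of $\tau_e$. By the union bound, this has probability at most $2L^22^{-r}\le2/L$. Likewise, (c) fails with probability at most $2LN'2^{-h^*}\le2/L$. A union bound over the $O(1)$ choices of $e$ and $f$ proves the claim. Assume (a)–(c).

**Start of the search.** To test whether $\tau_e<\theta$, the main node compares the pair's fingerprints of the coordinates with labels below $\theta$. A binary search with $O(\log h^*)$ tests finds $h_e$. Since $\tau_e\in[2^{r-h_e},2^{r-h_e+1})$, another $r$ tests find $J_e^{h_e}$. Over all pairs, this costs $O(r^2)$ bits and fails with probability $O(r2^{-r})$.

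**Joint refinement.** Call a pair $e$ *active* at level $h$ if $h\ge h_e$. This means that its two strings agree on all coordinates with labels below $2^{r-h}$. Being active therefore defines an equivalence relation on the representatives. We call its classes *clusters*. As $h$ grows, clusters only merge.

For $h=1,\dots,h^*-1$, suppose that the main node knows $J_e^h$ for all active pairs. Consider a cluster with at least two members. Let $J_1,\dots,J_q$ be the distinct intervals $J_e^h$ of its pairs.

By (b), all pairs of the cluster with interval $J_a$ have the same coordinate $\pi_e$, which we call $\pi_a$. Also by (b), the members of the cluster agree on every other coordinate whose label lies in $J_a$.

Let $\mathbf v_a$ be the vector over $\mathbb F_2$ of the members' bits at $\pi_a$. When the cluster first appears, each member sends, for every $a$, the parity of its coordinates with labels in $J_a$. This reveals $\mathbf v_a$ modulo the all-one vector $\mathbf 1$. At most $k$ clusters with two or more members ever appear, so this costs $O(1)$ bits in total.

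The vectors $\mathbf v_1,\dots,\mathbf v_q$ are linearly independent modulo $\mathbf 1$. Indeed, in a nonempty sum of them, take the term whose $\pi_a$ has the largest label. A pair $e$ of the cluster with $\pi_e=\pi_a$ differs at $\pi_a$ and agrees at all coordinates with smaller labels. So the sum is not a constant vector.

Each member now sends one bit: the parity of its coordinates with labels in the union of the left halves of $J_1,\dots,J_q$. Modulo $\mathbf 1$, the vector of answers equals
$$\xi_1\mathbf v_1+\dots+\xi_q\mathbf v_q,$$
where $\xi_a=1$ exactly when the label of $\pi_a$ lies in the left half of $J_a$. By independence, the main node recovers all $\xi_a$. It thus knows $J_e^{h+1}$ for all pairs of the cluster. For pairs that become active at level $h+1$, the interval is known from the start of the search.

At level $h^*$, all pairs are active by (a), and their intervals identify the coordinates $\pi_e$ by (c). The search proposes these coordinates, and the check in step 3 succeeds.

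**Overhead.** Each of the at most $k+1$ representatives sends at most one refinement bit per level. All other messages outside the fallback total $O(r^2)$ bits. The cost without the fallback is therefore at most
$$(k+1)h^*+O(r^2)=(k+1)\log N+O\big((\log\log N)^2\big).$$
Under a committed attack, the fallback runs with probability $O(1/L)$, so it adds $O(1)$ bits in expectation. Under any attack, the total is $O(\log N)$ bits. ∎
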